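# A Short Proof of the Error Bound for Model-Based Adaptive Iterative Hard Thresholding

Claude

*Autonomous unpublished manuscript*

Model-Based Adaptive Iterative Hard Thresholding (MAIHT) was proposed by Liu et al. for recovering seismic signals from compressed sensor data. Their main theorem concerns an $s$-sparse signal $x^*$ observed as $y=\Phi x^*+e$, where $\Phi$ has restricted isometry constant $\delta_{3s}<0.15$. It bounds the error after $k$ iterations from zero by $2^{-k}\|x^*\|_2+5.04\|e\|_2$. The published argument relies on a norm estimate that is too small by a factor of two. This paper gives a short, self-contained proof, with $5$ in place of $5.04$. It covers ordinary hard thresholding, and also exact projection onto any family of supports of size at most $s$ when the signal belongs to that model. The first step size, which the original leaves undefined, may be any number in $[1/1.15,\,1/0.85]$. The idea is that every iteration contracts the error by $3/7$ or $4/7$, up to noise, and the weaker factor is never needed twice in a row.

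## 1. Introduction

Compressive sensing lets an inexpensive sensor transmit a few linear measurements and leave the reconstruction to a stronger node. For volcano monitoring, Liu et al. [1] proposed to reconstruct by iterative hard thresholding (IHT) [2], combined with a wavelet tree model [3] and the two-point step size of Barzilai and Borwein [4]. Their guarantee [1, Theorem 5] assumes the restricted isometry property (RIP) with constant $\delta<0.15$, of order $3s$ in their proof, and reads

$$\|x^*-x_k\|_2\le 2^{-k}\|x^*\|_2+5.04\|e\|_2. \tag{1}$$

There are two obstacles to proving (1). First, the argument of [1] bounds the restricted norm of $I-\mu\Phi^T\Phi$ by $\delta/(1-\delta)$, where $\mu$ is the step size. The correct bound is $2\delta/(1-\delta)$; see Section 4(C), and [5] for this constant in other adaptive schemes. Second, the short modern analyses of IHT do not make up the loss. Foucart [6] gave a brief proof based on the nearest-point property of thresholding. Shen and Li [7] and Zhao and Luo [8] showed that thresholding enlarges an error by at most the golden ratio $\varphi$, which is sharp. Meng and Zhao [9] recently applied this estimate with general fixed step sizes. For the two-point step and $\delta=0.15$, it gives the rate $2\varphi\delta/(1-\delta)\approx0.571$, which exceeds $1/2$.

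In this paper, (1) is proved by noting that the next step size carries information about the current iteration. If two consecutive step sizes both exceed $1$, the polarization identity shows that the first of these iterations contracts well. The golden-ratio estimate handles all other iterations.

Section 2 fixes the assumptions, and Section 3 gives the complete proof for the iteration analyzed in [1]. Section 4 treats other first steps and the least-squares variant in the pseudocode of [1], and compares the proofs. The separate result of [1] on random measurement matrices is neither used nor treated.

## 2. Measurement Matrix and Signal Model

*(A) Restricted Isometry.* All vectors are real, and $\|\cdot\|$ is the Euclidean norm. For an index set $U$, the vector $v_U$ keeps the entries of $v$ in $U$, and $\Phi_U$ consists of the corresponding columns of $\Phi$. We put $\delta=0.15$ and assume that

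$$(1-\delta)\|v\|^2\le\|\Phi v\|^2\le(1+\delta)\|v\|^2\quad\text{for all $3s$-sparse } v\in\mathbb R^N. \tag{2}$$

This holds whenever $\delta_{3s}\le0.15$. Equivalently, the eigenvalues of $\Phi_U^T\Phi_U$ lie in $[1-\delta,1+\delta]$ for $|U|\le3s$. In particular, $\|\Phi_U^Te\|\le\sqrt{1+\delta}\,\|e\|$.

*(B) Thresholding.* Let $\mathcal M$ be a nonempty family of index sets of size at most $s$. Let $\Sigma$ be the set of vectors supported in some member of $\mathcal M$. Define $H(a)=a_{S'}$, where $S'\in\mathcal M$ maximizes $\|a_{S'}\|$ and ties are broken arbitrarily. Then $H(a)$ is a point of $\Sigma$ nearest to $a$.

If $\mathcal M$ contains all sets of size at most $s$, then $H$ is ordinary hard thresholding and $\Sigma$ contains every $s$-sparse vector. Rooted subtrees with at most $s$ nodes give the wavelet tree model.

## 3. Model-Based Adaptive IHT

*(A) Overview of the Algorithm.* Starting from $x_0=0$ and $\mu_0=1$, the iteration of [1, equations (14) and (22)] is

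$$x_{n+1}=H\big(x_n+\mu_n\Phi^T(y-\Phi x_n)\big),\qquad \mu_{n+1}=\frac{\|x_{n+1}-x_n\|^2}{\|\Phi(x_{n+1}-x_n)\|^2}. \tag{3}$$

If $x_{n+1}=x_n$, the previous step size is kept. Differences of iterates are $2s$-sparse, so (2) gives

$$\frac1{1+\delta}\le\mu_n\le\frac1{1-\delta}. \tag{4}$$

*(B) Error Bound Analysis of the Algorithm.*

**Theorem 1.** *Let $\Phi$ satisfy (2), let $x^*\in\Sigma$, and let $y=\Phi x^*+e$. Then the iterates (3) satisfy, for every $k\ge0$,*

$$\|x^*-x_k\|\le2^{-k}\|x^*\|+5\|e\|. \tag{5}$$

*Proof.* We start with the thresholding estimate of [7, Theorem 1] and [8, Lemma 2.2], whose proof carries over to every $\mathcal M$. Put $\varphi=(1+\sqrt5)/2$.

**Lemma 2.** *If $x$ is supported in $S\in\mathcal M$, and $H$ selects $S'$ at $x+w$, then $\|H(x+w)-x\|\le\varphi\|w_{S\cup S'}\|$.*

Indeed, let $p=\|w_{S\setminus S'}\|$ and $q=\|w_{S'\setminus S}\|$. The choice of $S'$ gives $\|(x+w)_{S\setminus S'}\|\le\|(x+w)_{S'\setminus S}\|=q$, so $\|x_{S\setminus S'}\|\le p+q$. Using $2pq\le\varphi p^2+q^2/\varphi$ and $1+\varphi=2+1/\varphi=\varphi^2$, we obtain

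$$\|H(x+w)-x\|^2\le\|w_{S\cap S'}\|^2+q^2+(p+q)^2\le\varphi^2\|w_{S\cup S'}\|^2,$$

which proves the lemma.

Now call iteration $n$ *exceptional* if $\mu_n>1\ge\mu_{n+1}$. Put $\rho_n=4/7$ for exceptional iterations and $\rho_n=3/7$ for the others. Fix $n$ and write

$$h=x_n-x^*,\quad h'=x_{n+1}-x^*,\quad t=\|h\|,\quad t'=\|h'\|,\quad \eta=\|e\|,\quad\mu=\mu_n.$$

Then $x_{n+1}=H(x^*+w)$, where $w=h-\mu\Phi^T\Phi h+\mu\Phi^Te$. We claim that

$$t'\le\rho_nt+5(1-\rho_n)\eta. \tag{6}$$

*Case 1: $\mu_n\le1$, or the iteration is exceptional.* Apply Lemma 2 to $x^*$, and let $U=S\cup S'\cup\operatorname{supp}x_n$. Since $|U|\le3s$ and $h$ is supported in $U$,

$$t'\le\varphi\|w_U\|\le\varphi\,\|I-\mu\Phi_U^T\Phi_U\|\,t+\varphi\mu\sqrt{1+\delta}\,\eta. \tag{7}$$

The operator norm is at most $\max\{\mu(1+\delta)-1,\ 1-\mu(1-\delta)\}$. By (4), this is always at most $6/17$, and it is at most $6/23$ when $\mu\le1$. Since $\varphi<34/21$, the coefficient of $t$ is less than $4/7$ and $3/7$, respectively. The coefficient of $\eta$ is less than $2.05<15/7$. Thus (6) holds.

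*Case 2: $\mu_n>1$ and $\mu_{n+1}>1$.* Since $x_{n+1}$ is at least as close to $x^*+w$ as $x^*$ is, we have $\|h'-w\|^2\le\|w\|^2$, that is, $t'^2\le2\langle h',w\rangle$. Multiplying by $\lambda=1/\mu$ and using $2\sqrt{1+\delta}<2.15$ gives

$$\lambda t'^2\le2\lambda\langle h',h\rangle-2\langle\Phi h',\Phi h\rangle+2.15\,t'\eta. \tag{8}$$

The condition $\mu_{n+1}>1$ implies $\|\Phi(h'-h)\|\le\|h'-h\|$, and $h'+h$ is $3s$-sparse. Hence

$$
\begin{aligned}
-4\langle\Phi h',\Phi h\rangle&=\|\Phi(h'-h)\|^2-\|\Phi(h'+h)\|^2\\
&\le\|h'-h\|^2-(1-\delta)\|h'+h\|^2=\delta(t^2+t'^2)-(4-2\delta)\langle h',h\rangle .
\end{aligned}
$$

Insert this into (8). Since $1-\delta\le\lambda<1$, the resulting coefficient $2\lambda-2+\delta$ of $\langle h',h\rangle$ lies in $[-\delta,\delta]$. Therefore

$$0.775\,t'^2\le0.075\,t^2+0.15\,tt'+2.15\,t'\eta .$$

If $t'\le\frac37t$, then (6) holds. Otherwise $t'>0$ and $t^2\le\frac73tt'$, and division by $0.775\,t'$ gives $t'\le\frac{13}{31}t+\frac{86}{31}\eta\le\frac37t+\frac{20}7\eta$. This completes the proof of (6).

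Inequality (6) says that $t'-5\eta\le\rho_n(t-5\eta)$. Consequently,

$$\|x_k-x^*\|-5\eta\le\rho_0\rho_1\cdots\rho_{k-1}\|x^*\|.$$

Iteration $0$ is not exceptional, because $\mu_0=1$. If iteration $n\geq 1$ is exceptional, then $\mu_n>1$, so iteration $n-1$ is not. Pair each exceptional iteration with its predecessor. Each pair contributes $12/49<1/4$ to the product, and each remaining iteration contributes $3/7<1/2$. The product is therefore at most $2^{-k}$. $\square$

## 4. Further Results and Discussion

*(A) The First Step Size.* The formula for $\mu$ needs two iterates, so [1] does not determine $\mu_0$. Theorem 1 remains true for every $\mu_0$ in the interval (4).

To see this, write $x_1=\mu_0\tilde x$, where $\tilde x=H(\Phi^Ty)$ is the result of a unit step. Applying (7) to $\tilde x$ gives

$$\|x_1-x^*\|\le\mu_0\|\tilde x-x^*\|+|\mu_0-1|\,\|x^*\|\le\frac{(\varphi+1)\delta}{1-\delta}\|x^*\|+2.05\,\eta\le\tfrac12\|x^*\|+\tfrac52\eta .$$

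If iteration $0$ is exceptional, we may thus take $\rho_0=1/2$ in (6) and leave it unpaired. The rest of the proof is unchanged.

*(B) The Least-Squares Variant.* The pseudocode in [1] has support-merging and estimation steps that do not appear in its proof. We read its estimation step, printed as $b_T=\Phi^Ty$, as the least-squares step of CoSaMP [3, 10]. The bound holds for this algorithm too, by an adaptation of the usual CoSaMP argument.

Let $\mathcal M'$ be a family of sets of size at most $2s$ such that the union of any two members of $\mathcal M$ lies in a member of $\mathcal M'$. Both models of Section 2(B), taken with $2s$ in place of $s$, have this property. One iteration is as follows.

1. Put $g=\Phi^T(y-\Phi x_n)$ and $a=x_n+\mu_ng$.
2. Choose $J\in\mathcal M'$ maximizing $\|a_J\|$, and put $T=J\cup\operatorname{supp}x_n$.
3. Let $b$ minimize $\|y-\Phi b\|$ among vectors supported in $T$, and put $x_{n+1}=H(b)$.

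**Proposition 3.** *Let $\Phi$, $x^*$, and $y$ be as in Theorem 1. Starting from $x_0=0$, this variant satisfies (5) for any positive step sizes.*

*Proof.* If $v$ is supported in $V$, with $|V|\le2s$ and $|V\cup\Lambda|\le4s$, then

$$\|((I-\Phi^T\Phi)v)_\Lambda\|\le\sqrt2\,\delta\|v\|. \tag{9}$$

This follows from (2) by splitting $\Lambda$ into two parts $\Lambda_i$ with $|V\cup\Lambda_i|\le3s$.

Keep the notation $h,t,t',\eta$, and let $x^*$ be supported in $S\in\mathcal M$. Put $V=S\cup\operatorname{supp}x_n$, $D=S\setminus T$, and $W=J\setminus V$. The choice of $J$ gives $\|a_D\|\le\|a_{V\setminus J}\|\le\|a_W\|$. Since $x_n$ vanishes on $D\cup W$, it follows that $\|g_D\|\le\|g_W\|$.

With $z=(I-\Phi^T\Phi)h+\Phi^Te$, we have $g_D=x^*_D+z_D$ and $g_W=z_W$. By (9) and $|D\cup W|\le3s$,

$$X:=\|x^*_D\|\le\|z_D\|+\|z_W\|\le\sqrt2\,\|z_{D\cup W}\|\le0.3\,t+1.52\,\eta .$$

Next, $|T|\le3s$ and $b-x^*_T=(\Phi_T^T\Phi_T)^{-1}\Phi_T^T(\Phi x^*_D+e)$. Apply Lemma 2 to $x^*_T\in\Sigma$, and apply (9) to $x^*_D$, which vanishes on $T$. This gives

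$$Y:=\|x_{n+1}-x^*_T\|\le\varphi\Big(\frac{\sqrt2\,\delta}{1-\delta}X+\frac{\eta}{\sqrt{1-\delta}}\Big)\le0.13\,t+2.39\,\eta .$$

Since $x_{n+1}$ is supported in $T$, the triangle inequality in the plane yields

$$t'=\sqrt{X^2+Y^2}\le0.33\,t+2.84\,\eta .$$

Thus (6) holds with $\rho_n=3/7$ at every iteration, and (5) follows. $\square$

*(C) Comparison with Earlier Arguments.* Inequality (31) of [1] asserts that $I-\mu\Phi^T\Phi$ has restricted norm at most $\delta/(1-\delta)$. This fails even on the error vectors that the algorithm produces. Take $N=s=2$, $\Phi^T\Phi=\operatorname{diag}(1-\delta,1+\delta)$, $e=0$, and $x^*=(1,\varepsilon)$; here any smaller positive $\delta$ works equally well. As $\varepsilon\to0$, both $\mu_1$ and $\mu_2$ equal $1/(1-\delta)+O(\varepsilon^2)$, and

$$x_2-x^*=\Big(0,\ -\frac{2\delta^2\varepsilon}{1-\delta}\Big)+O(\varepsilon^2).$$

Hence $I-\mu_2\Phi^T\Phi$ multiplies the length of this vector by a factor tending to $2\delta/(1-\delta)$. With the corrected constant, the first coefficient in [1, equation (34)] alone is about $0.71$.

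The proof in Section 3 dispenses with the splitting of the error between successive supports, the RIP estimate for disjoint supports, and the geometric series used in [1]. Its first case is the one-step argument of [8, Theorem 2.6] and [9, Theorem 4]. That argument is shorter when used alone, but it gives the rate $1/2$ only for $\delta_{3s}\le1/(1+4\varphi)\approx0.134$, and so does not prove (1).

The nearest-point inequality behind (8) is the one used in [6]. The quotient $\|\Phi(x_{n+1}-x_n)\|^2/\|x_{n+1}-x_n\|^2$ also appears in the step-size safeguard of normalized IHT [11]. Analyzing the two-point step over several iterations is classical for unconstrained quadratics [12]. The contribution here is Case 2 together with the pairing. We know of no earlier valid proof of (1) for iteration (3) on the whole range $\delta_{3s}<0.15$.

## 5. Conclusion and Perspectives

For signals in the model and exact model projections, the MAIHT error bound holds with its stated RIP threshold and rate, and with noise constant $5$. The proof consists of one thresholding estimate, one polarization identity, and the fact that the step size cannot pass from above $1$ to at most $1$ in two consecutive iterations.

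The largest RIP constant for which (3) retains the rate $1/2$ remains to be determined, as does the effect of approximate tree projections.
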